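# Generic optimality conditions of sharp order for set-valued optimization problems under the set criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the order of the conditions needed to recognize all local solutions of a typical set-valued optimization problem under Kuroiwa's set criterion. Let $F(x)=f(x,U(x))\subset\mathbb R^m$ with $x\in\mathbb R^n$, where the feasible set and the graph of $U$ are compact and semialgebraic, and the ordering cone is semialgebraic. We prove that, for an open and dense set of smooth maps $f$, a necessary condition of order $n+1$, expressed through the excess, is also sufficient at every feasible point. No convexity or constraint qualification is assumed. The points left undecided at order $k\le n$ form a set of box dimension at most $n-k$. For all $n\ge1$ and $m\ge2$ we construct a nonempty open set of problems attaining these bounds, so second-order conditions are not enough when $n,m\ge2$. In contrast, for convex semialgebraic problems with compact data and a Slater point, a generic linear perturbation makes a second-order Karush–Kuhn–Tucker sufficient condition hold at every solution, with one growth constant for all solutions.

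**Keywords** Set-valued optimization · Set criterion · Generic optimality conditions · Higher-order directional derivatives · O-minimal structures

**Mathematics Subject Classification** 49J53 · 90C46 · 90C31 · 03C64

## 1 Introduction

Under the set criterion of Kuroiwa [10], feasible points are compared through their entire image sets. Several derivatives have been designed for this criterion. Jahn [8] used a difference of sets, and Ha [6] used a Hausdorff-type distance. In [2], Burlică, Durea and Strugariu obtained first-order conditions from derivatives defined by the excess. Taa [18] carried this approach to the second order. He proved primal necessary and sufficient conditions and dual necessary conditions, and left open the sufficient conditions with Karush–Kuhn–Tucker (KKT) multipliers.

Between a necessary and a sufficient condition there may remain points that neither decides. In scalar optimization, second-order conditions leave no such points in a typical problem. This is Morse's theorem in the unconstrained case. It was extended to nonlinear programs by Spingarn and Rockafellar [16], and to semialgebraic problems by Bolte, Daniilidis and Lewis [1] and by Drusvyatskiy, Ioffe and Lewis [3]. For single-valued maps from $\mathbb R^n$ to $\mathbb R^m$, Wan [21] obtained generic criteria for local Pareto optima in terms of finite jets; see also Lovison and Pecci [13], who use jets of order $\min\{n,m\}+1$.

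The jet arguments do not apply to the set criterion. If $F(x)=\{f(x,u):u\in U(x)\}$, comparing two points is a max–min–max problem. At the reference point a continuum of parameters $u$ may be active, and the efficient frontier may have singularities and self-intersections. Optimality is therefore not a property of a jet of $f$ at one point. To our knowledge, it was not known whether any finite order suffices generically.

This paper shows that the exact order is $n+1$. Suppose that the cone is semialgebraic, and that the feasible set and the graph of $U$ are compact and either semialgebraic or defined by generic smooth constraints. For an open and dense set of smooth $f$, conditions of order $n+1$ decide every feasible point, and conditions of order $k\le n$ decide all points outside a set of dimension at most $n-k$ (Theorem 1). For every cone in dimension $m\ge2$, these bounds are attained on an open set of problems in which the feasible set and $U$ are balls (Theorem 2). Thus, unlike in the single-valued case, having only two objectives does not lower the order. Convexity restores the second order. For convex semialgebraic problems with compact data and a Slater point, after a generic linear perturbation, all solutions satisfy a second-order KKT sufficient condition with a common constant (Theorem 3). For this class, this answers the question left open in [18].

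The proof of Theorem 1 has three parts. First, a generic smooth map is definable in a polynomially bounded o-minimal structure. For functions of one variable this is due to Le Gal [11], and o-minimality in several variables is the subject of a preprint of Grigoriev [5]. We prove the version we need by Le Gal's method, which rests on [15]. Second, we prove a nondegeneracy estimate that is uniform in the reference point. It is a quantitative form of the principle, familiar from the sufficiency of jets [9, 21], that each further order of degeneracy costs one dimension. Third, we express this estimate and the absence of oscillation as closed conditions on $f$. Baire's theorem then gives an open set of problems, whose members need not be definable.

Section 2 collects the preliminaries, and Sect. 3 introduces the derivatives. Section 4 treats generic smooth maps. The primal conditions and their sharpness are proved in Sect. 5, and the dual second-order conditions in Sect. 6.

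## 2 Preliminaries

Throughout, $X=\mathbb R^n$, $Y=\mathbb R^m$ and $Z$ are Euclidean spaces. The cones $C\subset Y$ and $Q\subset Z$ are closed, convex, pointed and semialgebraic, with nonempty interiors. Their positive dual cones are $C^+$ and $Q^+$. The excess from $A$ to $A'$ is $e(A,A'):=\sup_{a\in A}d(a,A')$.

Smooth means $C^\infty$. Spaces of smooth maps carry the topology of uniform convergence of all derivatives on compact sets, so they are separable Fréchet spaces. A set is residual if its complement is meagre.

Let $B\subset X$ be compact, and let $F:B\rightrightarrows Y$ have nonempty values and compact graph.

**Definition 1** (see [10, 18]) A point $\bar x\in B$ is a local weak $l$-minimal point of $F$ on $B$ if $F(\bar x)\not\subset F(x)+\operatorname{int}C$ for all $x\in B$ near $\bar x$. We call it a *local solution* for short.

Fix $c\in\operatorname{int}C$ and $\rho>0$ such that the closed ball of center $c$ and radius $\rho$ lies in $C$. The function
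$$\gamma(y):=\min\{\tau\in\mathbb R:\tau c-y\in C\}$$
is sublinear and Lipschitz, and $\gamma(y+\tau c)=\gamma(y)+\tau$. Moreover, $\{\gamma\le0\}=-C$ and $\{\gamma<0\}=-\operatorname{int}C$. As in [7], for $\bar x,x\in B$ put
$$\varphi(\bar x,x):=\min\{\tau:F(\bar x)+\tau c\subset F(x)+C\}=\max_{\bar y\in F(\bar x)}\ \min_{y\in F(x)}\gamma(y-\bar y).$$
By compactness, $\varphi(\bar x,\bar x)=0$, and $\varphi(\bar x,x)<0$ exactly when $F(\bar x)\subset F(x)+\operatorname{int}C$. Hence $\bar x$ is a local solution if and only if $\varphi(\bar x,\cdot)\ge0$ near $\bar x$ in $B$. The choice of $\rho$ gives
$$\rho\max\{\varphi(\bar x,x),0\}\le e(F(\bar x),F(x)+C)\le\|c\|\max\{\varphi(\bar x,x),0\}.\tag{1}$$
For a real polynomial $P$, the function associated with $F+Pc$ is
$$\varphi_P(\bar x,x)=\varphi(\bar x,x)+P(x)-P(\bar x).\tag{2}$$

*Definable* means definable, with parameters, in an o-minimal structure on the real field. Semialgebraic sets are definable in every such structure. We use the following standard facts [19, 20]: $C^1$ cell decomposition, existence of one-sided limits in $[-\infty,+\infty]$, definable choice, the fiber dimension formula, and the uniform bound on the number of components in a definable family. A definable set with empty interior is nowhere dense. A set of negative dimension is understood to be empty. We also need two quantitative facts.

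(F1) A bounded definable set of dimension at most $d$ can be covered by $O(\delta^{-d})$ balls of radius $\delta$ as $\delta\downarrow0$ [22].

(F2) In a polynomially bounded structure, if a definable function $\theta(\varepsilon)$ tends to $0$ as $\varepsilon\downarrow0$, then $|\theta(\varepsilon)|\le\varepsilon^a$ for some $a>0$ and all small $\varepsilon$ [20].

In the next lemma, *shrinking* means replacing an open box $O$ by a nonempty open sub-box and decreasing $\tau_0>0$.

**Lemma 1** *Let $\omega:O\times(0,\tau_0)\to\mathbb R^N$, $(z,\tau)\mapsto\omega(z,\tau)$, be definable.*

*(a) Given a finite definable partition of $O\times(0,\tau_0)$, after shrinking this product lies in one piece and $\omega$ is $C^1$ on it.*

*(b) If $\omega(z,\tau)\to0$ as $\tau\downarrow0$ for every $z$, then after shrinking $D_z\omega$ is bounded and $D_z\omega(z,\tau)\to0$ for every $z$.*

*(c) If $\omega$ is bounded, then after shrinking $D_z\omega$ is bounded.*

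**Proof** (a) Take a $C^1$ cell decomposition adapted to the partition and to $\omega$. Over an open cell of $O$, the lowest cell has the form $\{0<\tau<\beta(z)\}$ with $\beta$ positive and continuous. It contains a product of the required form.

(b) By (a), assume that $\omega$ is $C^1$. Each entry $\partial\omega_i/\partial z_j$ has a definable limit $\lambda(z)\in[-\infty,+\infty]$ as $\tau\downarrow0$. Suppose that $\{\lambda\ne0\}$ has interior points. After shrinking and changing a sign, $\lambda>\varepsilon$ on $O$ for some $\varepsilon>0$. By (a), we may assume that $\partial\omega_i/\partial z_j>\varepsilon$ on the whole product. Integration along a fixed segment contradicts $\omega\to0$. So after shrinking all these limits vanish, and a further use of (a) gives $\|D_z\omega\|\le1$.

(c) The limit $\omega_0(z):=\lim_{\tau\downarrow0}\omega(z,\tau)$ is definable, hence $C^1$ with bounded derivative on a sub-box. Apply (b) to $\omega-\omega_0$. □

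## 3 Higher-order directional derivatives of set-valued maps

The following definition combines the excess quotients of [2, 18] with the higher-order scaling of Studniarski [17].

**Definition 2** Let $k\ge1$, $\bar x\in B$ and $v\in X$. The set $D^kF(\bar x)(v)$ consists of all $y\in Y$ for which there are $t_j\downarrow0$ and $v_j\to v$ with $\bar x+t_jv_j\in B$ and
$$t_j^{-k}\,e\big(F(\bar x)+t_j^ky,\ F(\bar x+t_jv_j)+C\big)\to0.$$

**Remark 1** At an interior point of $B$, $D^1F(\bar x)$ is the derivative $D_{H_{-l}}(Epi_CF)(\bar x)$ of [18]. The set $D^2F(\bar x)(v)$ contains $D^2_{H_{-l}}(Epi_CF)(\bar x,v,0)(w)$ for every $w$.

We consider two conditions of order $k$ at $\bar x$:
$$(N_k)\qquad D^kF(\bar x)(v)\cap-\operatorname{int}C=\varnothing\quad\text{for all unit vectors }v,$$
$$(S_k)\qquad D^kF(\bar x)(v)\cap-C=\varnothing\quad\text{for all unit vectors }v.$$
Let $E_k$ be the set of points of $B$ that are *undecided at order $k$*, meaning that $(N_k)$ holds and $(S_k)$ fails. With $\inf\varnothing=+\infty$, put
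$$\mu(\bar x,r):=\inf\{\varphi(\bar x,x):x\in B,\ \|x-\bar x\|=r\},\qquad \ell_k(\bar x):=\liminf_{r\downarrow0}r^{-k}\mu(\bar x,r).$$

**Proposition 1** *Condition $(N_k)$ is equivalent to $\ell_k(\bar x)\ge0$. Condition $(S_k)$ is equivalent to $\ell_k(\bar x)>0$, and also to the existence of $\kappa>0$ such that*
$$e(F(\bar x),F(x)+C)\ge\kappa\|x-\bar x\|^k\quad\text{for all }x\in B\text{ near }\bar x.\tag{3}$$
*Hence $(N_k)$ is necessary and $(S_k)$ is sufficient for $\bar x$ to be a local solution, and $E_k=\{\ell_k=0\}$.*

**Proof** Let $y\in D^kF(\bar x)(v)$ with $\|v\|=1$, and put $x_j:=\bar x+t_jv_j$. There are $\varepsilon_j\to0$ with
$$F(\bar x)+t_j^k(y+\varepsilon_jc)\subset F(x_j)+C.$$
Since $\gamma(y)c-y\in C$, we get $\varphi(\bar x,x_j)\le t_j^k(\gamma(y)+\varepsilon_j)$. Thus $\ell_k(\bar x)\le\gamma(y)$.

Conversely, let $\ell_k(\bar x)\le\tau\in\mathbb R$. Choose $x_j\to\bar x$ in $B\setminus\{\bar x\}$ and $\varepsilon_j\downarrow0$ with $\varphi(\bar x,x_j)\le(\tau+\varepsilon_j)t_j^k$, where $t_j:=\|x_j-\bar x\|$. We may assume that $(x_j-\bar x)/t_j\to v$. Then
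$$e(F(\bar x)+t_j^k\tau c,\ F(x_j)+C)\le\varepsilon_jt_j^k\|c\|,$$
so $\tau c\in D^kF(\bar x)(v)$. These two facts give the statements on $\ell_k$. The equivalence with (3) follows from (1). □

## 4 Definability of generic smooth maps

We recall a theorem of Rolin, Speissegger and Wilkie. Consider the following operations on germs of real smooth functions, at arbitrary points of Euclidean spaces.

(O1) Composition.

(O2) Partial differentiation.

(O3) Passing from a germ $\phi$ at $(a,b)$, with $b\in\mathbb R$ and $\phi(a,b)=0\ne\partial_b\phi(a,b)$, to the implicit function at $a$ with value $b$.

(O4) Passing from a germ $\phi$ at $a$ to the smooth germ $\big(\phi(z)-\phi(z)|_{z_i=a_i}\big)/(z_i-a_i)$.

**Lemma 2** (see [15, Sects. 3 and 5]) *Let $\mathcal A$ be a family of germs that contains all germs of polynomials and is closed under (O1)–(O4). Suppose that*

*(A) every germ in $\mathcal A$ has a representative all of whose germs belong to $\mathcal A$;*

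*(B) every germ in $\mathcal A$ with zero Taylor series is zero.*

*Then there is a polynomially bounded o-minimal structure in which $\phi|_I$ is definable whenever $I$ is a compact box and $\phi$ is a function defined near $I$ whose germs belong to $\mathcal A$.*

In [15] the result is stated for algebras of functions on compact boxes. The restrictions $\phi|_I$ form such algebras, and the axiom of division by a coordinate follows from (B) and (O4).

The next proof follows the one-variable argument of Le Gal [11].

**Proposition 2** *For every $f$ in a residual subset of $C^\infty(\mathbb R^N,\mathbb R^M)$, the restrictions of $f$ to compact boxes are definable in a polynomially bounded o-minimal structure.*

**Proof** *Step 1: a generic condition.* For a tuple $a=(a_1,\dots,a_J)$ of distinct points, let $j^kf(a)\in\mathbb R^\nu$ list all derivatives of order at most $k$ of the components of $f$ at these points. We claim that a residual set of maps satisfies
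$$\operatorname{trdeg}_{\mathbb Q}\,j^kf(a)\ge\nu-JN\quad\text{for all }J,\ k,\ a.\tag{4}$$
If (4) fails, then $j^kf(a)$ lies in an algebraic set $V$ defined over $\mathbb Q$ of codimension greater than $JN$. There are countably many triples $(J,k,V)$, and the space of tuples is $\sigma$-compact. Fix a triple and a compact set of tuples. The maps $f$ for which $j^kf(a)\in V$ at one of these tuples form a closed set. It suffices to show that this set has empty interior.

Let $\mathcal V$ be the space of polynomial maps of degree at most $J(k+1)$. By Hermite interpolation, $(R,a)\mapsto j^k(f+R)(a)$, with $R\in\mathcal V$, is a submersion. The preimage of $V$ is thus a finite union of manifolds of dimension less than $\dim\mathcal V$. Its projection to $\mathcal V$ has measure zero, which proves the claim.

Fix $f$ satisfying (4). Let $\mathcal A$ be the smallest family closed under (O1)–(O4) that contains all germs of polynomials and of components of $f$. It is closed under sums and products by (O1), and under reciprocals of nonvanishing germs by (O3). Property (A) follows by induction on the construction. In the case of (O4), the nearby germs are given by (O4) at points with $z_i=a_i$, and by an ordinary quotient elsewhere. It remains to prove (B).

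*Step 2: dependence of a germ on $f$.* Let $\phi\in\mathcal A$ be a germ at $a$. We claim that there exist

- a finite set $\Sigma\subset\mathbb R^N$, an integer $k$, and a finitely generated field $\mathbb K\subset\mathbb R$;
- a neighborhood $\mathcal U$ of $f$ in the affine space of smooth maps with the same $k$-jets as $f$ on $\Sigma$;
- an open ball $\Omega$ centered at $a$, and a continuous map $L:\mathcal U\to C^\infty(\Omega)$,

with the following properties:

(i) $L(f)$ represents $\phi$;

(ii) $L(f')$ is real analytic whenever $f'\in\mathcal U$ is polynomial;

(iii) for each multi-index $\beta$ there is a polynomial $\Pi_\beta$ over $\mathbb K$ that gives $\partial^\beta L(f')(a)$, for all $f'\in\mathcal U$, in terms of the derivatives of $f'$ of order greater than $k$ on $\Sigma$.

These properties persist if $\Omega$ and $\mathcal U$ are decreased. They also persist if $\Sigma$ and $k$ are increased and the finitely many newly fixed derivatives are adjoined to $\mathbb K$. So we can use common $\Sigma,k,\mathbb K$ for finitely many germs. We can also assume that the value and the first derivatives of $L(f')$ at $a$ are elements of $\mathbb K$ independent of $f'$.

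The claim is clear for polynomials and for components of $f$. For the induction step, apply the relevant operation to $L(f')$.

For (O2) the three properties are immediate. For (O4) they follow by writing the quotient as an integral of $\partial_iL(f')$ along a segment in $\Omega$.

For (O1), the inner functions have fixed values at $a$. After decreasing $\Omega$ and $\mathcal U$, they map into the domain of the outer function. Composition is continuous and preserves analyticity, and the chain rule gives (iii).

For (O3), $L(f')(a,b)=0$ and $\partial_bL(f')(a,b)$ is a fixed nonzero element of $\mathbb K$. For $f'$ near $f$, the implicit function exists on a fixed ball and depends continuously on $f'$. It is analytic when $L(f')$ is. Its derivatives at $a$ of positive order are integer polynomials in the derivatives of $L(f')$ at $(a,b)$ and in $1/\partial_bL(f')(a,b)$. After adjoining $b$ to $\mathbb K$, we get (iii). This proves the claim.

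*Step 3: proof of (B).* Suppose that $\phi$ has zero Taylor series. Let $\Delta_j$ be the number of derivatives of $f$ of order at most $j$ on $\Sigma$, minus their transcendence degree over $\mathbb K$. The sequence $(\Delta_j)$ is nondecreasing. By (4), it is bounded by $N|\Sigma|+\operatorname{trdeg}_{\mathbb Q}\mathbb K$, so it is eventually constant.

Therefore, after increasing $k$ and adjoining to $\mathbb K$ all derivatives of order at most $k$ on $\Sigma$, the remaining derivatives of $f$ on $\Sigma$ are algebraically independent over $\mathbb K$. Each $\Pi_\beta$ vanishes at this family, so $\Pi_\beta=0$. By (ii) and (iii), $L(f')=0$ on $\Omega$ for every polynomial $f'\in\mathcal U$.

Polynomials are dense in $\mathcal U$: approximate in $C^\infty$, then correct the $k$-jets on $\Sigma$ by Hermite interpolation. Hence $L(f)=0$ by continuity. This proves (B), and Lemma 2 applies. □

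## 5 Primal optimality conditions of order $n+1$

We first introduce a quantitative property that is preserved under uniform limits of the data. For $\varepsilon>0$ put
$$A_k(\varepsilon):=\{\bar x\in B:\ \exists r\in(0,\varepsilon)\text{ with }|\mu(\bar x,ir)|<\varepsilon r^k\text{ for }i=1,\dots,k\}.$$

**Definition 3** Let $K\ge2$ be an integer. The map $F$ has property $(T_K)$ if the following hold for $k=1,\dots,n+1$.

(i) There are no $\bar x\in B$, $\lambda\in\mathbb R$ and $0<r_1<\dots<r_K$ such that the quantities $\mu(\bar x,r_j)-\lambda r_j^k$ are alternately positive and negative.

(ii) For $0<\delta<1/K$, every subset of $A_k(\delta^K)$ whose points have mutual distances at least $\delta$ has at most $K\delta^{k-n}$ elements.

**Lemma 3** *If $F$ has property $(T_K)$, then $E_{n+1}=\varnothing$. For $k\le n$ and $0<\delta<1/K$, the set $E_k$ is covered by at most $K\delta^{k-n}$ balls of radius $\delta$.*

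**Proof** By (i), the lower and upper limits of $r^{-k}\mu(\bar x,r)$ as $r\downarrow0$ coincide. So $\mu(\bar x,r)=o(r^k)$ for $\bar x\in E_k$, and $E_k\subset A_k(\varepsilon)$ for every $\varepsilon>0$. Apply (ii) to a maximal $\delta$-separated subset of $E_k$. For $k=n+1$ the bound is $K\delta<1$. □

Let $\mathcal P$ be the space of real polynomials on $X$ of degree at most $n+1$, with any norm.

**Proposition 3** *Let $F$ be definable in a polynomially bounded o-minimal structure. For every $P$ in an open dense subset of $\mathcal P$, the map $F+Pc$ has property $(T_K)$ for some $K$.*

**Proof** Write $\mu_P$ and $A_k(P,\varepsilon)$ for the objects associated with $F+Pc$, and put
$$A_k^*(P):=\bigcap_{\varepsilon>0}\operatorname{cl}A_k(P,\varepsilon).$$
These compact sets form a definable family. We first prove that, outside a nowhere dense set of $P$,
$$\dim A_k^*(P)\le n-k,\qquad k=1,\dots,n+1.\tag{5}$$

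*Step 1: selection of almost degenerate points.* Suppose that (5) fails for some $k$ on a set with interior points. Put $d:=n-k+1$. For some projection $\pi$ onto $d$ coordinates, the set
$$\{(P,\zeta)\in\mathcal P\times\mathbb R^d:\zeta\in\pi A_k^*(P)\}$$
has full dimension, so it contains an open box $O$. If $d=0$, the variable $\zeta$ is absent. For $z=(P,\zeta)\in O$, the quantity
$$\inf_{\bar x\in B}\Big(\|\pi\bar x-\zeta\|+r^{-k}\max_{1\le i\le k}|\mu_P(\bar x,ir)|\Big)$$
has lower limit $0$ as $r\downarrow0$. Being definable, it tends to $0$. Choose definably a point $\bar x(z,r)\in B$ that attains the infimum up to an error $r$. Then
$$\omega(z,r):=\Big(\pi\bar x(z,r)-\zeta,\ \big(r^{-k}\mu_P(\bar x(z,r),ir)\big)_{i=1}^k\Big)\to0\quad\text{as }r\downarrow0.$$
By Lemma 1, after shrinking, $\omega$ is finite, $\omega$ and $\bar x$ are $C^1$, the rank of $D_z\bar x$ is constant, and $D_z\omega(z,r)\to0$. Fix $z=(P,\zeta)$ in the resulting box.

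*Step 2: variations that fix the point.* Let $T_r:=\ker D_z\bar x(z,r)$. Its dimension is at least $\dim\mathcal P+d-n=\dim\mathcal P-k+1$. For $(\dot P,\dot\zeta)\in T_r$, the first component of $D_z\omega(\dot P,\dot\zeta)$ is $-\dot\zeta$. Hence $\|\dot\zeta\|\le\|\dot P\|$ when $r$ is small. So $T_r$ projects injectively onto a subspace $T_r'\subset\mathcal P$ of codimension at most $k-1$.

Put $x_0:=\bar x(z,r)$. For $i=1,\dots,k$, let $x_i$ be a cluster point of a minimizing sequence for $\mu_P(x_0,ir)$. Then $\|x_i-x_0\|=ir$. By (2), for all $P'\in\mathcal P$,
$$\mu_{P'}(x_0,ir)\le\mu_P(x_0,ir)+(P'-P)(x_i)-(P'-P)(x_0).\tag{6}$$
By the rank theorem, each vector of $T_r$ is tangent at $z$ to a $C^1$ curve along which $\bar x(\cdot,r)=x_0$. Along this curve both sides of (6) are differentiable, and they agree at $z$. Hence their derivatives at $z$ agree. Since $D_z\omega\to0$, we obtain
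$$\max_{1\le i\le k}|\dot P(x_i)-\dot P(x_0)|\le o(r^k)\,\|\dot P\|\quad\text{uniformly for }\dot P\in T'_r.\tag{7}$$

*Step 3: interpolation.* The points $x_0,\dots,x_k$ lie in the bounded set $B$ and have mutual distances at least $r$. The polynomials
$$L_i(x):=\prod_{0\le j\le k,\ j\ne i}\frac{\langle x-x_j,x_i-x_j\rangle}{\|x_i-x_j\|^2},\qquad i=1,\dots,k,$$
belong to $\mathcal P$, have norm $O(r^{-k})$, and satisfy $L_i(x_j)=\delta_{ij}$. Their span has dimension $k$, so it contains a nonzero $\dot P\in T_r'$. For this polynomial,
$$\|\dot P\|\le O(r^{-k})\max_i|\dot P(x_i)-\dot P(x_0)|.$$
This contradicts (7) for small $r$, and (5) is proved.

*Step 4: property $(T_K)$.* Let $P$ satisfy (5). The sets $\{r>0:\mu_P(\bar x,r)>\lambda r^k\}$ have a uniformly bounded number of components. This gives (i) for large $K$.

If $A_k^*(P)$ is empty, then by compactness $A_k(P,\varepsilon)$ is empty for small $\varepsilon$. Otherwise $e(A_k(P,\varepsilon),A_k^*(P))\to0$ as $\varepsilon\downarrow0$. By (F2), for large $K$ and all $\delta<1/K$, the set $A_k(P,\delta^K)$ lies within distance $\delta$ of $A_k^*(P)$. By (5) and (F1), its $\delta$-separated subsets have $O(\delta^{k-n})$ elements, with a constant independent of $K$. This gives (ii) for large $K$. □

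We now turn to smooth problems. Let $U:B\rightrightarrows\mathbb R^q$ have nonempty values and compact graph. For $f\in C^\infty(X\times\mathbb R^q,Y)$ put
$$F_f(x):=\{f(x,u):u\in U(x)\}.$$
Besides semialgebraic $B$ and $U$, we allow constraints of the form
$$U(x)=\{u\in U_0:h(x,u)\le0\},\qquad B=\{x\in S:g(x,U(x))\cap-Q\ne\varnothing\},\tag{8}$$
where $S$ and $U_0$ are compact and semialgebraic, and $g,h$ are smooth vector-valued maps.

**Theorem 1** *Let $B$ and the graph of $U$ be compact and semialgebraic. There is an open dense set $\mathcal O\subset C^\infty(X\times\mathbb R^q,Y)$ such that the following hold for $F=F_f$ whenever $f\in\mathcal O$.*

*(a) For every $\bar x\in B$, the following statements are equivalent: $\bar x$ is a local solution; $(N_{n+1})$ holds; $(S_{n+1})$ holds; the growth estimate (3) holds with $k=n+1$.*

*(b) For $k=1,\dots,n$, the set $E_k$ can be covered by $O(\delta^{k-n})$ balls of radius $\delta$ as $\delta\downarrow0$. In particular, $E_n$ is finite.*

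*The same conclusion holds when $B$ and $U$ are given by (8), for every $(g,h)$ in a residual set of smooth maps.*

**Proof** There is a residual set $\mathcal R$ of maps $f$ for which $B$ and $F_f$ are definable in a polynomially bounded o-minimal structure. In the semialgebraic case this is Proposition 2. In case (8), apply Proposition 2 to $(f,g,h)$. The Kuratowski–Ulam theorem then provides such a set $\mathcal R$ for each $(g,h)$ in a residual set.

Let $\mathcal T_K$ be the set of $f$ for which $F_f$ has property $(T_K)$. The function $\varphi$ depends Lipschitz continuously on $f$ in the uniform norm over the graph of $U$. So, for fixed $(\bar x,r)$, the value $\mu(\bar x,r)$ is either $+\infty$ for all $f$ or continuous in $f$. A failure of $(T_K)$ is witnessed by finitely many strict inequalities involving such values. Hence $\mathcal T_K$ is closed.

Put $\mathcal O:=\bigcup_K\operatorname{int}\mathcal T_K$. By Lemma 3 and Proposition 1, (a) and (b) hold on $\mathcal O$. It remains to prove that $\mathcal O$ is dense.

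Let $\mathcal W$ be a nonempty open set of maps. Choose a nonempty open set $\mathcal W'$ and an open neighborhood $\mathcal P'$ of $0$ in $\mathcal P$ with $\mathcal W'+\mathcal P'c\subset\mathcal W$. Let $(P_j)$ be a dense sequence in $\mathcal P'$. By Proposition 3, the countably many closed sets $\mathcal T_K-P_jc$ cover $\mathcal R\cap\mathcal W'$. By Baire's theorem, one of them contains a nonempty open subset of $\mathcal W'$. Translating by $P_jc$, we see that $\mathcal W$ meets $\operatorname{int}\mathcal T_K$. □

As a consequence, every local solution survives approximation of the image sets.

**Corollary 1** *Let $f\in\mathcal O$, and let $\bar x$ be a local solution for $F_f$. There are $M,\varepsilon_0>0$ with the following property. If $F':B\rightrightarrows Y$ has compact graph, and $F'(x)$ is within Hausdorff distance $\varepsilon<\varepsilon_0$ of $F_f(x)$ for all $x\in B$, then $F'$ has a local solution within distance $M\varepsilon^{1/(n+1)}$ of $\bar x$.*

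**Proof** Let $V$ be a closed ball around $\bar x$ on which (3) holds with $k=n+1$. The set
$$V':=\{x\in B\cap V:F'(\bar x)\subset F'(x)+C\}$$
is compact and contains $\bar x$. Its points satisfy $\kappa\|x-\bar x\|^{n+1}\le2\varepsilon$, so $V'\subset\operatorname{int}V$ for small $\varepsilon$. Let $x'$ minimize the lower semicontinuous function $x\mapsto\min\gamma(F'(x))$ on $V'$. If $x\in B\cap V$ and $F'(x')\subset F'(x)+\operatorname{int}C$, then $x$ belongs to $V'$ and has a smaller value, which is impossible. Thus $x'$ is a local solution. □

We next show that Theorem 1 is sharp. The construction uses the polynomial of Morin's normal form [14].

**Theorem 2** *Let $n\ge1$ and $m\ge2$. Let $B$ be the closed unit ball of $X$, and let $U(x)\equiv U$ be the closed unit ball of $\mathbb R^{m-1}$. There is a nonempty open set of smooth maps $f$ for which $F_f$ has a local solution $\bar x\in\operatorname{int}B$ with the following properties.*

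*(a) For $k=1,\dots,n$, the set $E_k$ is, near $\bar x$, a smooth manifold of dimension $n-k$ containing $\bar x$.*

*(b) There is a polynomial $P=O(\|x-\bar x\|^{n+1})$ such that $\bar x$ is not a local solution for $F_f+Pc$.*

**Proof** *Step 1: a model.* Identify $\mathbb R^{m-1}$ with a hyperplane of $Y$ that meets $C$ only at $0$. Then $Y=\mathbb R^{m-1}\oplus\mathbb Rc$, and $\gamma(u)\ge\beta\|u\|$ on this hyperplane for some $\beta>0$. Write $x=(\xi,t)\in\mathbb R^{n-1}\times\mathbb R$, and put
$$\sigma(\xi,t):=t^{n+1}+\sum_{i=1}^{n-1}\xi_it^i,\qquad b_i:=\xi_i\quad(i<n),\qquad b_n:=\sigma-\sum_{i=1}^{n-1}\xi_i.$$

Choose distinct points $u_0,\dots,u_n\in\operatorname{int}U$, and disjoint closed balls $U_i\subset\operatorname{int}U$ centered at $u_i$ for $i=1,\dots,n$. Choose smooth functions $\chi_1,\dots,\chi_n$ with $\chi_i=\delta_{ij}$ near $U_j$. Choose a smooth function $\alpha\ge0$ that equals $\|u-u_i\|^2$ near $U_i$ and vanishes only at $u_1,\dots,u_n$. Define
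$$\eta^0(x,u):=\sum_{i=1}^n\chi_i(u)b_i(x)-t\alpha(u),\qquad f^0(x,u):=u+\eta^0(x,u)c.$$

In what follows, $f$ is close to $f^0$, and $x,\bar x$ are close to $0$. Since $\eta^0(0,\cdot)=0$, the set $F_f(x)$ is a graph $\{u+\eta(x,u)c\}$, where $\eta(x,\cdot)$ has Lipschitz constant less than $\beta$. Its domain contains a fixed neighborhood of $\{u_0\}\cup U_1\cup\dots\cup U_n$, on which $\eta$ is smooth and close to $\eta^0$. For $u$ in this neighborhood and $\bar y=u+\eta(\bar x,u)c$, we get
$$\min_{y\in F_f(x)}\gamma(y-\bar y)=\min_{u'}\big[\gamma(u'-u)+\eta(x,u')-\eta(\bar x,u)\big]=\eta(x,u)-\eta(\bar x,u).\tag{9}$$

*Step 2: directions near $(0,1)$.* Fix a small $\delta>0$, and let $x=\bar x+s(w,1)$ with $s>0$ and $\|w\|\le\delta$. Put
$$H_i(\bar x,s,w):=\max_{u\in U_i}\int_0^1D_x\eta\big(\bar x+\tau s(w,1),u\big)(w,1)\,d\tau.$$
For $f=f^0$, the dependence on $u$ is through the term $-\|u-u_i\|^2$. So for $f$ near $f^0$ the maximizer is unique, interior and nondegenerate. Thus $H_i$ is smooth, also across $s=0$, and its derivatives depend continuously on $f$.

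A point of $F_f(\bar x)$ that does not lie over $U_1\cup\dots\cup U_n$ has the form $f(\bar x,u')$ with $\alpha(u')\ge\alpha_0$, for a fixed $\alpha_0>0$. Since $D_xf^0(0,u')(0,1)=-\alpha(u')c$, we have
$$\gamma\big(f(x,u')-f(\bar x,u')\big)\le-s\alpha_0/2$$
when $\delta$ and the neighborhoods are small. We may also assume that $|H_i|<\alpha_0/2$. With (9), this gives
$$\varphi(\bar x,x)=s\max_{1\le i\le n}H_i(\bar x,s,w).$$

For $f=f^0$ and $\bar x=(\bar\xi,\bar t)$, we have $H_i=w_i$ for $i<n$, and
$$H_n=\sum_{i<n}w_i\big((\bar t+s)^i-1\big)+R(\bar x,s),\qquad R(\bar x,s):=\frac{\sigma(\bar\xi,\bar t+s)-\sigma(\bar\xi,\bar t)}{s}.$$
By the implicit function theorem, for $f$ near $f^0$ the system $H_1=\dots=H_n=\Lambda$ has a smooth solution $w^*(\bar x,s)$, $\Lambda(\bar x,s)$. This solution and its derivatives depend continuously on $f$. The gradients $\nabla_wH_i$ are close to the $n-1$ coordinate vectors and to minus their sum. Hence $\max_iH_i\ge\Lambda$ for $\|w\|\le\delta$, and
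$$\min_{\|w\|\le\delta}\varphi\big(\bar x,\bar x+s(w,1)\big)=s\Lambda(\bar x,s).\tag{10}$$

*Step 3: the other directions.* For every unit vector $v\ne(0,1)$,
$$\max_{0\le i\le n}D_x\eta^0(0,u_i)v>0.$$
Indeed, some $i\ge1$ works if the $\xi$-component of $v$ is nonzero, and $i=0$ works for $v=(0,-1)$. Keep $\delta$ fixed and decrease the other neighborhoods. By compactness and (9), there is $\kappa>0$ such that $\varphi(\bar x,x)\ge\kappa\|x-\bar x\|$ for all $x$ near $\bar x$ not covered by Step 2. Together with (10), this shows that
$$\bar x\in E_k\iff\partial_s^j\Lambda(\bar x,0)=0\quad\text{for }j=0,\dots,k-1.\tag{11}$$

*Step 4: persistence.* For $f=f^0$,
$$\Lambda(\bar x,s)=R(\bar x,s)\Big/\Big(n-\sum_{i=1}^{n-1}(\bar t+s)^i\Big).$$
At $\bar x=0$ we have $R=s^n$, $\partial_{\bar\xi_i}R=s^{i-1}$ and $\partial_{\bar t}R=(n+1)s^{n-1}$. So the map
$$\bar x\mapsto\big(\partial_s^j\Lambda(\bar x,0)\big)_{j=0}^{n-1}$$
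vanishes at $0$ and has an invertible derivative there. Moreover, $\partial_s^n\Lambda(0,0)>0$.

For every $f$ near $f^0$, this map therefore has a nondegenerate zero $\bar x$ near $0$, at which $\Lambda(\bar x,s)=\lambda s^n+O(s^{n+1})$ with $\lambda>0$. By (10) and Step 3, $\bar x$ is a local solution. Statement (a) follows from (11). By (2) and (10), statement (b) holds with $P=-2\lambda(t-\bar t)^{n+1}$. □

**Remark 2** Let $n\ge2$. The two maps in Theorem 2(b) differ by a translation of size $O(\|x-\bar x\|^3)$. Hence all first- and second-order derivatives of [2, 18] at $\bar x$, including the asymptotic ones, are the same for both maps. No condition on these derivatives at $\bar x$ can decide whether $\bar x$ is a local solution, and such a point exists for every problem in an open set.

In the scalar results [1, 3], linear perturbations of the objective are enough. The next example shows that they cannot replace the polynomials in Proposition 3.

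**Example 1** Let $n=m=2$, $C=\mathbb R^2_+$ and $c=(1,1)$. On the unit disc, let
$$F(\xi,t):=\{(1+\xi+\xi t,\,-1-t),\ (2-\xi+\xi t,\,-2-t)\}.$$
For a small matrix $A=(a_{ij})$, consider $F(x)+Ax$ at $\bar x=(-a_{12},0)$, and put $\Delta:=\xi+a_{12}$. Near $\bar x$, the function $\varphi(\bar x,\cdot)$ is the largest increment of the four coordinates:
$$\varphi(\bar x,x)=\max\{|\Delta|+(t+a_{11})\Delta,\ (a_{22}-1)t+a_{21}\Delta\}.$$
It is nonnegative, and it vanishes for $\Delta=0$, $t>0$. So, for every small $A$, the point $\bar x$ is a local solution that belongs to $E_k$ for all $k$.

## 6 Dual second-order optimality conditions

For convex problems, linear perturbations and second-order conditions do suffice. In this section we assume the following.

(H) The set $S\subset X$ is compact and convex. The maps $F:S\rightrightarrows Y$ and $G:S\rightrightarrows Z$ have nonempty values and compact graphs. They are $C$-convex and $Q$-convex, that is, the graphs of $F+C$ and $G+Q$ are convex. There are $x_0\in S$ and $z_0\in G(x_0)\cap-\operatorname{int}Q$.

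The feasible set $B:=\{x\in S:G(x)\cap-Q\ne\varnothing\}$ is compact and convex. For $p\in X$ put $F_p(x):=F(x)+\langle p,x\rangle c$, and let $\varphi$ refer to $F_p$. Define
$$\Gamma_p:=\{(x,w):x\in S,\ w\in(F_p(x)+C)^{n+1}\times(G(x)+Q)\},\qquad\mathbf c:=(c,\dots,c,0_Z).$$

**Definition 4** A *KKT system* for $F_p$ is a triple $(\bar x,\bar w,\theta)$, where
$$\bar x\in B,\qquad\bar w=(\bar y_0,\dots,\bar y_n,0_Z),\qquad\theta=(y_0^*,\dots,y_n^*,z^*),$$
with $\bar y_i\in F_p(\bar x)$, $y_i^*\in C^+$, $z^*\in Q^+$ and $\langle\theta,\mathbf c\rangle=1$, such that
$$\langle\theta,w-\bar w\rangle=\sum_{i=0}^n\langle y_i^*,y_i-\bar y_i\rangle+\langle z^*,z\rangle\ge0\tag{12}$$
for all $(x,w)\in\Gamma_p$, $w=(y_0,\dots,y_n,z)$.

The reduction to $n+1$ points in the next lemma is the usual Helly argument [12]; compare [4] for set optimization.

**Lemma 4** *Under (H), a point $\bar x\in B$ is a local solution for $F_p$ if and only if it belongs to a KKT system. The KKT systems remain bounded when $p$ ranges over a bounded set.*

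**Proof** The function $\psi(x,\bar y):=\min_{y\in F_p(x)}\gamma(y-\bar y)$ is convex and lower semicontinuous in $x$, and Lipschitz in $\bar y$. Let $\bar x$ be a local solution. Since $\varphi(\bar x,\cdot)$ is convex and vanishes at $\bar x$, it is nonnegative on $B$. So for each $\varepsilon>0$ the compact convex sets
$$\{x\in B:\psi(x,\bar y)\le-\varepsilon\},\qquad\bar y\in F_p(\bar x),$$
have empty intersection. By Helly's theorem, some $n+1$ of them have empty intersection. Letting $\varepsilon\downarrow0$ and using compactness, we find $\bar y_0,\dots,\bar y_n\in F_p(\bar x)$ with $\max_i\psi(x,\bar y_i)\ge0$ on $B$.

It follows that the convex set $\{w-\bar w:(x,w)\in\Gamma_p\}$ does not meet $-\operatorname{int}(C^{n+1}\times Q)$. Separation gives a nonzero $\theta\in(C^+)^{n+1}\times Q^+$ satisfying (12). If all $y_i^*$ were zero, the choice $x=x_0$, $z=z_0$ would contradict (12). Hence we can normalize $\langle\theta,\mathbf c\rangle=1$.

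Conversely, for $x\in B$ we have $(x,\bar w+\varphi(\bar x,x)\mathbf c)\in\Gamma_p$. So (12) gives $\varphi(\bar x,x)\ge0$.

Finally, $\bar x$ and $\bar w$ are bounded by compactness, and $\rho\|y_i^*\|\le\langle y_i^*,c\rangle\le1$. Inequality (12) at $x_0$ bounds $\langle z^*,-z_0\rangle$, and hence $\|z^*\|$. □

**Theorem 3** *Assume (H), and let $F$ and $G$ be semialgebraic, or definable in a common o-minimal structure. For every $p$ outside a definable set of dimension less than $n$, there is $\kappa>0$ with the following properties.*

*(a) Every KKT system $(\bar x,\bar w,\theta)$ for $F_p$ satisfies the second-order condition*
$$\langle\theta,w-\bar w\rangle+\|w-\bar w\|^2\ge\kappa\|x-\bar x\|^2\quad\text{for all }(x,w)\in\Gamma_p.\tag{13}$$

*(b) Every local solution $\bar x$ for $F_p$ satisfies*
$$e(F_p(\bar x),F_p(x)+C)\ge\kappa\|x-\bar x\|^2\quad\text{for all }x\in B.$$

**Proof** (a) The set of $p$ for which no $\kappa$ works is definable. Suppose that it contains a bounded open box $O$. For $(p,\tau)\in O\times(0,1)$, choose definably a KKT system $\omega(p,\tau)$ for $F_p$ that violates (13) with $\kappa=\tau$. By Lemma 4, $\omega$ is bounded. By Lemma 1(c), after shrinking, the maps $\omega(\cdot,\tau)$ with $0<\tau<\tau_0$ have a common Lipschitz constant.

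Fix $p$ and $r>0$ such that the ball of center $p$ and radius $r$ lies in the resulting box. For $\|v\|<r$ write
$$\omega(p,\tau)=(\bar x,\bar w,\theta),\qquad\omega(p+v,\tau)=(\bar x',\bar w',\theta'),\qquad\tilde w:=\bar w'-\langle v,\bar x'\rangle\mathbf c.$$
The differences $\bar x'-\bar x$, $\tilde w-\bar w$ and $\theta'-\theta$ are $O(\|v\|)$, uniformly in $\tau$.

Note that $(x,w)\in\Gamma_p$ if and only if $(x,w+\langle v,x\rangle\mathbf c)\in\Gamma_{p+v}$. In particular, $(\bar x',\tilde w)\in\Gamma_p$. Applying (12) to both systems, we get, for every $(x,w)\in\Gamma_p$,
$$\langle\theta,\tilde w-\bar w\rangle\ge0,\qquad\langle\theta',w-\tilde w\rangle+\langle v,x-\bar x'\rangle\ge0.$$
Hence, with constants $M_1,M_2>0$ independent of $\tau$, $v$, $x$ and $w$,
$$\begin{aligned}\langle\theta,w-\bar w\rangle&\ge\langle\theta-\theta',w-\tilde w\rangle-\langle v,x-\bar x'\rangle\\&\ge-\langle v,x-\bar x\rangle-M_1\|v\|\,\|w-\bar w\|-M_1\|v\|^2\\&\ge-\langle v,x-\bar x\rangle-\|w-\bar w\|^2-M_2\|v\|^2.\end{aligned}$$
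Choose $\varepsilon>0$ with $2M_2\varepsilon\le1$ and $\varepsilon\operatorname{diam}S<r$, and take $v=-\varepsilon(x-\bar x)$. Then $\omega(p,\tau)$ satisfies (13) with $\kappa=\varepsilon/2$. For $\tau<\min\{\tau_0,\varepsilon/2\}$, this contradicts the choice of $\omega$.

(b) By Lemma 4, $\bar x$ belongs to a KKT system. For $x\in B$ put $\tau:=\max\{\varphi(\bar x,x),0\}$. Then $(x,\bar w+\tau\mathbf c)\in\Gamma_p$, and (13) gives
$$\tau+\|\mathbf c\|^2\tau^2\ge\kappa\|x-\bar x\|^2.$$
The number $\tau$ is bounded uniformly in $\bar x$ and $x$. The assertion follows from (1), after decreasing $\kappa$. □

**Remark 3** The left side of (13) is an augmented Lagrangian. The passage from (13) to quadratic growth uses neither convexity nor (12), so (13) is a sufficient optimality condition in its own right. Theorem 3 shows that, for generic convex definable problems satisfying (H), it is also necessary at every solution and for every choice of multipliers.

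## 7 Conclusion

For smoothly parametrized set-valued problems in $n$ variables, with compact semialgebraic constraints and a semialgebraic cone, conditions of order $n+1$ characterize all local solutions for an open and dense set of objectives. With at least two objectives this order cannot be lowered in general, although second-order conditions leave undecided only a set of dimension at most $n-2$. For convex definable problems with compact data and a Slater point, a generic linear perturbation yields a second-order KKT characterization with uniform quadratic growth. All results are finite-dimensional. In the nonconvex case the conditions are primal, and we do not obtain a multiplier form for them.

## References

1. Bolte, J., Daniilidis, A., Lewis, A.S.: Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. **36**, 55–70 (2011)
2. Burlică, M., Durea, M., Strugariu, R.: New concepts of directional derivatives for set-valued maps and applications to set optimization. Optimization **72**(4) (2023)
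3. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
4. Eichfelder, G., Quintana, E., Rocktäschel, S.: A vectorization scheme for nonconvex set optimization problems. SIAM J. Optim. **32**, 1184–1209 (2022)
5. Grigoriev, A.: On o-minimality of extensions of $\mathbb R$ by restricted generic smooth functions. arXiv preprint (2005)
6. Ha, T.X.D.: A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization. Optimization **67**, 1031–1050 (2018)
7. Hernández, E., Rodríguez-Marín, L.: Nonconvex scalarization in set optimization with set-valued maps. J. Math. Anal. Appl. **325**, 1–18 (2007)
8. Jahn, J.: Directional derivatives in set optimization with the set less order relation. Taiwanese J. Math. **19**, 737–757 (2015)
9. Kuo, T.C.: Characterizations of $v$-sufficiency of jets. Topology **11**, 115–131 (1972)
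10. Kuroiwa, D.: On set-valued optimization. Nonlinear Anal. **47**, 1395–1400 (2001)
11. Le Gal, O.: A generic condition implying o-minimality for restricted $C^\infty$-functions. Ann. Fac. Sci. Toulouse Math. (6) **19**, 479–492 (2010)
12. Levin, V.L.: Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. Math. USSR Sb. **8**, 235–247 (1969)
13. Lovison, A., Pecci, F.: Hierarchical stratification of Pareto sets. arXiv:1407.1755 (2014)
14. Morin, B.: Formes canoniques des singularités d'une application différentiable. C. R. Acad. Sci. Paris **260**, 5662–5665 (1965)
15. Rolin, J.-P., Speissegger, P., Wilkie, A.J.: Quasianalytic Denjoy–Carleman classes and o-minimality. J. Amer. Math. Soc. **16**, 751–777 (2003)
16. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
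17. Studniarski, M.: Necessary and sufficient conditions for isolated local minima of nonsmooth functions. SIAM J. Control Optim. **24**, 1044–1049 (1986)
18. Taa, A.: Second-order optimality conditions for set-valued optimization problems under the set criterion. Positivity **28**, 47 (2024)
19. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
20. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
21. Wan, Y.H.: On the algebraic criteria for local Pareto optima. I, Topology **16**, 113–117 (1977); II, Trans. Amer. Math. Soc. **245**, 385–397 (1978)
22. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer, Berlin (2004)
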